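# The Limits of Root-n Estimation in Team Networks with Truncated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the collaboration premium in a truncated team network can be estimated at the parametric rate without normal shocks. I use the model of Xu (2025), with $n$ workers whose fixed effects lie in a compact interval excluding zero, each having solo and team projects. The shocks follow the logistic law or one of its symmetric relatives, which come arbitrarily close to the normal. In every such network of bounded degree, the minimax error for the scaling factor over an interval is $n^{-1/2+\Theta(1/q^2)}$, where $q$ is the smallest denominator of a fraction in that interval. The lower bound holds even if the shock law and the latent graph are known. I also find how much repeated production restores the parametric rate. With positive fixed effects, boundedly many team projects per worker, and an unknown shock law that is symmetric and uniformly strictly unimodal, order $\log n$ solo projects per worker are necessary and sufficient.

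## 1 Introduction

Data on team production usually record successes only. A failed project leaves no trace of its quality or of the workers who attempted it. Xu (2025) studies this problem in the linear model of Bonhomme (2021), where a solo project has mean $\alpha_i$ and a joint project has mean $\lambda(\alpha_i+\alpha_j)$. When shocks are normal, Xu differences out the fixed effects and estimates the scaling factor $\lambda$ at the root-$n$ rate, even in a sparse network. Relaxing normality is left as an open direction.

There are reasons to expect that it can be relaxed. Without truncation, mean-zero shocks with finite variance are enough. With truncation, root-$n$ estimators for regressions and panels need only shape restrictions such as symmetry or log-concavity. This paper shows that the team model has no such estimator in sparse networks. The obstruction already arises for a known logistic law, and for known symmetric log-concave laws arbitrarily close to the normal.

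There are three main results. Throughout, fixed effects lie in a compact interval excluding zero, and each worker has a solo and a team project.

First, I determine the cost of logistic-type shocks when degrees are bounded. If $\lambda$ ranges over an interval whose simplest fraction has denominator $q$, the minimax error lies between $n^{-1/2+c/q^2}$ and $n^{-1/2+C/q^2}$ (Theorem 1). A power of $n$ is therefore lost on every interval, however small the share of missing links. With sufficiently heavy truncation, the rate is slower than any prescribed power (Proposition 3).

Second, I locate the degree at which the obstruction disappears. Suppose that fixed effects are positive, that workers have boundedly many team projects, and that the shock law is unknown but symmetric and uniformly strictly unimodal. Root-$n$ estimation is impossible with $c\log n$ solo projects per worker and possible with $C\log n$ (Theorem 2).

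Third, I describe the difficulty at individual values of $\lambda$, again for logistic-type shocks and bounded degrees (Theorem 3). If the shock scale is known, a rational value can be tested at the root-$n$ rate. No irrational value can, and at almost every value the rate is $n^{-1/2}\exp\{\Theta((\log n)^{1/3})\}$. In particular, the hypothesis of no collaboration premium, $\lambda=1/2$, is easier to test than a small premium is to estimate.

### 1.1 Literature Review

The closest work concerns limited dependent variables with fixed effects. Xu's moments build on Honoré (1998), who treats factor loadings under normality. Powell (1986) and Lee (1993) estimate truncated regressions without a parametric error law, and Honoré (1992) does so for panels with an additive effect. Theorem 1 rules out a root-$n$ counterpart for the scaling factor. The estimator in Theorem 2 adapts the symmetry and mode arguments of Powell and Lee.

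A second literature studies when fixed effects can be removed. Chamberlain (2010) shows that logistic errors are the only ones giving positive information in a two-period binary panel. Here the logistic law is the unfavorable case. Bonhomme (2012) and Bonhomme and Dano (2023) develop exact differencing, and Dhaene and Weidner (2023) develop an approximate version. Cui and Xu (2026) bound the failure of identification in binary latent variable models. In the present model $\lambda$ is identified and the issue is the rate, as in the Weibull mixtures of Ishwaran (1996).

Several tools come from elsewhere. Rational approximation governs minimax rates in the boxcar deconvolution problem of Johnstone and Raimondo (2004). Coman and Poletsky (2010) estimate polynomials along the curve $(e^z,e^{\lambda z})$, using the same arithmetic quantity as I do. The duality behind Lemma 1 follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Lemma 3 is in the spirit of the bounds for polynomials on grids in Rakhmanov (2007).

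Section 2 presents the model and the results, and Section 3 concludes. Appendix A contains the proofs.

## 2 The Model

### 2.1 Network Structure and Team Production

The latent graph $\mathcal G^*$ has $n$ workers as nodes and projects as links. It is treated as fixed, and repeated links are allowed. Project $\ell$ has latent outcome

$$
Y_\ell^*=a_\ell+\sigma U_\ell,\qquad
a_\ell=\begin{cases}\alpha_i,&\text{if $i$ works alone},\\ \lambda(\alpha_i+\alpha_j),&\text{if $i$ and $j$ work together}.\end{cases}\tag{2.1}
$$

The project appears in the observed graph $\mathcal G$, with outcome $Y_\ell=Y_\ell^*$, if and only if $Y^*_\ell\ge0$.

The parameters satisfy $\alpha_i\in I=[\underline\alpha,\bar\alpha]$, $\lambda\in\Lambda_0=[\underline\lambda,\bar\lambda]$ and $\sigma\in\Sigma=[\underline\sigma,\bar\sigma]$, where $0\notin I$ and $\underline\lambda,\underline\sigma>0$. The intervals $I$ and $\Lambda_0$ have positive length, while $\Sigma$ may be a point.

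**Assumption 1 (Logistic-type shocks).** *The $U_\ell$ are i.i.d. with density*
$$f_b(u)=c_b\,e^{-bu}(1+e^{-u})^{-2b},$$
*where $b$ is a known positive integer and $c_b$ is a normalizing constant.*

The case $b=1$ is the logistic law. Since $f_b(u)\propto\cosh(u/2)^{-2b}$, each $f_b$ is symmetric, analytic and strictly log-concave. As $b\to\infty$, the law of $\sqrt{b/2}\,U_\ell$ converges to $N(0,1)$ in total variation.

**Assumption 2 (Degrees).** *In $\mathcal G^*$, every worker has at least one solo project, at least one team project, and at most $\Delta$ projects in total.*

For a closed interval $\Lambda\subseteq\Lambda_0$ of positive length, the minimax risk is
$$\mathcal R_n(\Lambda)=\inf_{\tilde\lambda}\ \sup_{\lambda\in\Lambda,\ \sigma\in\Sigma,\ \alpha\in I^n}\mathbb E|\tilde\lambda-\lambda|.$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(b,I,\Lambda_0,\Sigma)$ and may change from line to line.

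### 2.2 Two Root-n Benchmarks

A *triplet* $(Y_i,Y_j,Y_{ij})$ consists of a team project and one solo project of each member. If no link is truncated, $Y_{ij}-\lambda(Y_i+Y_j)$ has mean zero, and a ratio of averages estimates $\lambda$ at the root-$n$ rate.

If links are truncated and shocks are normal, Xu's first moment function at a trial value $l$ is
$$Y_iY_j(Y_{ij}^2-\sigma^2)-l\,Y_{ij}\{Y_j(Y_i^2-\sigma^2)+Y_i(Y_j^2-\sigma^2)\}.$$
For an observed triplet, its mean is $(\lambda-l)(\alpha_i+\alpha_j)\mathbb E[Y_iY_jY_{ij}]$. With known $\sigma$ and fixed $\Delta$, it therefore gives risk $O(n^{-1/2})$ uniformly over the parameter space above. The loss established below requires both truncation and a change in the shock law.

### 2.3 Lower Bound

In this subsection, fix $\sigma=\underline\sigma$ and measure outcomes and types in units of $\sigma$. The likelihood ratio of a project with mean $a$, relative to mean zero, is
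$$\mathcal L(y,t)=t^b\left(\frac{1+e^{-y}}{1+te^{-y}}\right)^{2b},\qquad t=e^a.\tag{2.2}$$
It has a pole at $t=-e^y$. Without truncation these poles accumulate at the origin. Truncation removes those in $(-1,0)$, so the likelihood becomes holomorphic around $t=0$, uniformly in $y$.

A worker of type $z$ enters the likelihood through the pair $(e^z,e^{\lambda z})$. Replacing $z$ by $z+2\pi \mathrm ik$ fixes the first coordinate and rotates the second by the angle $2\pi k\lambda$. A moment that is nearly zero for all real types must also be small at these rotated points. When $k\lambda$ is close to an integer, the rotated point is close to the original one, so the moment can hardly respond to a change in $\lambda$.

To quantify this, write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and define
$$D_K(\lambda)=\sum_{k=1}^K\log\frac1{\langle k\lambda\rangle}\ \ge\ K\log2 .$$
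Let $T$ be the maximum of $1$, $e^z$ and $e^{\lambda z}$ over $z\in I$ and $\lambda\in\Lambda_0$. Put
$$\mathcal O=\{t\in\mathbb C:\operatorname{Re}t>-1/(2T),\ |t|<2T\}.$$
Let $\mathcal A$ be the space of bounded holomorphic functions on $\mathcal O^2$ that are real at real points, with supremum norm $\|\cdot\|$. Write $F_\lambda(z)=F(e^z,e^{\lambda z})$, and let $G_0$ be the uniform distribution on $I$.

I call $\lambda,\lambda'\in\Lambda_0$ *confounded* if there are distributions $G,G'$ on $I$ with the following property. Draw types i.i.d. from $G$ under $\lambda$ and from $G'$ under $\lambda'$. Then, for every latent graph with $n$ workers and degrees at most $\Delta$, the two laws of the data are within $1/4$ in total variation, even if the latent graph is revealed.

**Lemma 1.** *There is a constant $C$ such that $\lambda$ and $\lambda'$ are confounded whenever, for some $0<\epsilon\le e^{-C\Delta}n^{-1/2}$,*
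$$\Big|\int(F_{\lambda'}-F_\lambda)\,dG_0\Big|\le\epsilon\|F\|+\frac14\int|F_\lambda|\,dG_0\qquad\text{for all }F\in\mathcal A.\tag{2.3}$$

**Lemma 2.** *If $F\in\mathcal A$, $K\ge1$ and $D_K(\lambda)<\infty$, then*
$$\sup_{z\in I}|\partial_2F(e^z,e^{\lambda z})|\le Ce^{-cD_K(\lambda)}\|F\|+e^{CK^2D_K(\lambda)}\int|F_\lambda|\,dG_0 .$$

Lemma 1 reduces the network to a single worker, and Lemma 2 is the rotation argument. Together they give the lower bound.

**Proposition 1.** *Under Assumption 1, $\lambda$ and $\lambda'$ are confounded if, for some integer $K\ge0$,*
$$K^2D_K(\lambda)\le c\log n\qquad\text{and}\qquad|\lambda'-\lambda|\le n^{-1/2}\exp\{cD_K(\lambda)-C\Delta\}.$$

### 2.4 Minimum-Distance Estimator

Let $B$ be a largest collection of observed triplets that share no project, chosen from $\mathcal G$ without using the outcomes. Let $\hat S$ be their empirical joint survival function on $\mathbb R_+^3$. Write $\bar F$ for the survival function of $f_b$. For a distribution $G$ on $I^2$, define
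$$S_{\lambda,\sigma,G}(y)=\int\prod_{r=1}^3\frac{\bar F((y_r-a_r)/\sigma)}{\bar F(-a_r/\sigma)}\,dG(a_1,a_2),\qquad a_3=\lambda(a_1+a_2).$$
Following Wolfowitz (1957), set
$$(\hat\lambda,\hat\sigma,\hat G)\in\arg\min_{\lambda\in\Lambda_0,\ \sigma\in\Sigma,\ G}\|\hat S-S_{\lambda,\sigma,G}\|_2,\tag{2.4}$$
where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R^3_+)$. Any admissible value may be used if $B$ is empty. The estimator has no tuning parameter and leaves sorting unrestricted.

Its analysis rests on the fact that triplets reveal moments of a transformed type at the exponents $j+k\lambda$. The next lemma fills the gaps between these exponents.

**Lemma 3.** *Let $\Psi$ be entire, with $|\Psi(z)|\le\max(1,e^{-R\operatorname{Re}z})$ for some $R>0$. Suppose that $K\ge1$, $D_K(\lambda)<\infty$, and $|\Psi(j+k\lambda)|\le\eta$ for all integers $j\ge0$ and $0\le k\le K$. Then, for every $L>0$ and real $x\ge K\lambda+L$,*
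$$|\Psi(x)|\le2(K+1)e^{2D_K(\lambda)}\eta+Ce^{-cK^2L},$$
*where $c$ and $C$ depend only on $R$.*

**Proposition 2.** *Suppose $\|S_{\lambda,\sigma,G}-S_{\lambda',\sigma',G'}\|_2\le\epsilon$, where $0<\epsilon\le1/e$. Put $\bar\epsilon=\epsilon$ if $\sigma=\sigma'$, and $\bar\epsilon=\epsilon\log^{4b}(1/\epsilon)$ otherwise. Then:*

*(i) $|\lambda'-\lambda|\le C\epsilon^c$.*

*(ii) $|\lambda'-\lambda|\le\epsilon\exp\{CD_K(\lambda)+CK^{-2}\log(1/\epsilon)\}$ for every $K\ge1$.*

*(iii) $|\lambda'-\lambda|\le e^{Cq}\bar\epsilon$ if $\lambda=p/q$ for positive integers $p,q$.*

### 2.5 Minimax Rate

Propositions 1 and 2 match, up to constants in the exponent, when $K^2D_K(\lambda)$ is a small multiple of $\log n$. This leads to the main result.

**Theorem 1.** *Let $q$ be the smallest denominator of a rational number in $\Lambda$. Suppose Assumptions 1 and 2 hold with $\Delta\le cq^{-2}\log n$. Then, for all sufficiently large $n$,*
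$$n^{-1/2+c/q^2}\ \le\ \mathcal R_n(\Lambda)\ \le\ \min\{n^{-1/2+C/q^2},\ n^{-c}\}.$$
*The constants $c$ and $C$ do not depend on $\Lambda$ or on the graph. The lower bound holds even if $\sigma$ and $\mathcal G^*$ are known. The estimator (2.4), which uses neither, attains the upper bound.*

An interval inside $(0,1)$ that allows a zero premium has $q=2$. The interval $[0.584,0.718]$ reported by Xu (2025) has $q=3$. The difficult values constructed in the proof lie at a distance of order $n^{-c/q^2}$ from the simplest fraction.

**Remark 1 (Distribution-free estimation).** The lower bound passes to every class of shock laws that contains a rescaled $f_b$. Examples are the symmetric log-concave laws and any total-variation neighborhood of a normal law. Moving $I$ to the right makes the probability that a link is missing arbitrarily small. This changes $c$, but a power of $n$ is still lost.

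### 2.6 Extensions

#### 2.6.1 Heavy Truncation

The constant $c$ in Theorem 1 may be small. When most projects fail, however, the loss can approach the entire parametric exponent.

**Proposition 3.** *Fix $b$, $\Sigma$, $\Lambda$, $\Delta$ and $\gamma>0$. There is $A>0$ such that, with $I=[-2A,-A]$ and under Assumptions 1 and 2, $\mathcal R_n(\Lambda)\ge n^{-\gamma}$ for all sufficiently large $n$.*

For the same $I$, normal shocks with known scale still give the root-$n$ rate.

#### 2.6.2 Growing Degrees and Unknown Shocks

Now suppose $\underline\alpha>0$ and drop Assumption 1. For $\kappa>0$, let $\mathcal F_\kappa$ be the class of symmetric densities $f$ such that
$$f(u)-f(v)\ge\kappa(v^2-u^2)\qquad\text{for }0\le u\le v\le3(1+\bar\lambda)\bar\alpha.\tag{2.5}$$
The scaled shocks $\sigma U_\ell$ are i.i.d. with an unknown density in $\mathcal F_\kappa$. Any given centered normal, Student or logistic density belongs to this class when $\kappa$ is small enough.

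Let $\varphi$ be a smooth symmetric density that is nonincreasing on $[0,\infty)$ and supported on $[-h,h]$, where $h=\underline\alpha\min(1/2,\underline\lambda)$. The estimator has two steps.

1. For each worker, maximize $\sum_\ell\varphi(x-Y_\ell)$ over $x\in[\underline\alpha/2,2\bar\alpha]$, summing over that worker's observed solo projects. Let $\check\alpha_i$ be the midpoint of the smallest and largest maximizers.
2. Let $\check\lambda$ minimize $\big|\sum_\ell\varphi'\big(l(\check\alpha_i+\check\alpha_j)-Y_\ell\big)\big|$ over $l\in\Lambda$, summing over observed team projects.

Outside an exponentially unlikely event, the first-step error agrees with an exactly symmetric variable. Since $\varphi'$ is odd, such errors do not bias the second step.

**Theorem 2.** *Suppose $\underline\alpha>0$ and that $\mathcal F_\kappa$ contains the standard logistic density. Let every worker have $m\ge1$ latent solo projects and between one and $\Delta_0$ latent team projects. There are constants $c,C$, depending only on $(I,\Lambda_0,\Lambda,\kappa,\Delta_0,\varphi)$, such that for all sufficiently large $n$:*

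*(i) If $m\le c\log n$, every estimator has maximal risk at least $n^{-1/2+c}$ over $\Lambda\times I^n\times\mathcal F_\kappa$.*

*(ii) If $m\ge C\log n$, then $\mathbb E|\check\lambda-\lambda|\le Cn^{-1/2}$ throughout $\Lambda\times I^n\times\mathcal F_\kappa$.*

### 2.7 Test for a Given Scaling Factor

Return to Assumption 1. Consider testing a value $\lambda\in\Lambda_0$ against all $\lambda'\in\Lambda_0$ with $|\lambda'-\lambda|\ge r$. Let $r_n(\lambda)$ be the infimum of those $r$ for which some test keeps both error probabilities at most $1/4$, for all $\sigma\in\Sigma$ and $\alpha\in I^n$.

A number $\lambda$ is *Diophantine* if there are $\gamma,\tau>0$ with $\langle k\lambda\rangle\ge\gamma k^{-\tau}$ for all $k\ge1$. Almost every number is Diophantine.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\Delta$ fixed. With constants that may also depend on $\lambda$ and $\Delta$, the following hold as $n\to\infty$.*

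*(i) If $\lambda$ is rational, $c\le\sqrt n\,r_n(\lambda)\le C(\log n)^{4b}$. The logarithm can be dropped if $\sigma$ is known.*

*(ii) If $\lambda$ is irrational, $\sqrt n\,r_n(\lambda)\to\infty$.*

*(iii) If $\lambda$ is Diophantine, $e^{c(\log n)^{1/3}}\le\sqrt n\,r_n(\lambda)\le e^{C(\log n)^{1/3}}$.*

## 3 Conclusion

The root-$n$ rate available under normal shocks does not extend to any neighborhood of the normal law in a truncated team network of bounded degree. Under logistic-type shocks with bounded fixed effects of one sign, the scaling factor remains estimable at a polynomial rate, and the simplest fraction in the parameter interval determines the order of the lost exponent. With positive fixed effects and symmetric shocks satisfying (2.5), logarithmically many solo projects restore the parametric rate.

The bounds match up to constant factors in the lost exponent and in the degree threshold. I have not computed these constants, so the results do not say how large the loss is in a sample of a given size.

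## Appendix A: Proofs of Results

Write $\delta=\lambda'-\lambda$ and $D_K=D_K(\lambda)$. Three standard facts are used repeatedly.

**(F1) Two-constants theorem** (Ransford, 1995, Section 4.3). Let $\psi$ be holomorphic with $|\psi|\le1$ on a domain $\Omega$ containing a segment $J$. Then $|\psi(z)|\le(\sup_J|\psi|)^{\omega(z)}$, where $\omega$ is the harmonic measure of $J$ in $\Omega\setminus J$. For the domains used here, $\omega$ is positive and continuous on $\Omega$, and equals one on $J$.

**(F2) Hermite's formula.** Let $\psi$ be holomorphic on a closed disc, and let $P$ be its interpolating polynomial at distinct interior points $w_k$. With $\Pi(w)=\prod_k(w-w_k)$,
$$\psi(w)-P(w)=\frac{\Pi(w)}{2\pi\mathrm i}\oint\frac{\psi(u)\,du}{\Pi(u)(u-w)}.$$

**(F3)** Let $\psi$ be holomorphic with $|\psi|\le1$ on a fixed neighborhood of $I$, and put $\eta=\int|\psi|\,dG_0$. Then $\sup_I|\psi|\le C_r\eta^{r/(r+1)}$ for each integer $r\ge1$. Indeed, on a subinterval of length $u$, $\psi$ is within $C_ru^r$ of a polynomial of degree below $r$. The supremum of that polynomial is at most $C_r$ times its mean absolute value. Thus $\sup_I|\psi|\le C_r(\eta/u+u^r)$, and one takes $u=|I|\eta^{1/(r+1)}$.

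**Proof of Lemma 1:** Give $\mathcal A\times L^1(G_0)$ the norm $\epsilon\|F\|+\frac14\|u\|_1$. By (2.3), the functional $(F,F_\lambda)\mapsto\int(F_{\lambda'}-F_\lambda)\,dG_0$ has norm at most one on the subspace of such pairs. The Hahn–Banach theorem gives
$$\int(F_{\lambda'}-F_\lambda)\,dG_0=\ell(F)+\int F_\lambda\,g\,dG_0,\qquad|\ell(F)|\le\epsilon\|F\|,\quad|g|\le\tfrac14 .$$
Taking $F=1$ shows that $\bar g=\int g\,dG_0$ satisfies $|\bar g|\le\epsilon$. Set $G'=G_0$ and $dG=(1+g-\bar g)\,dG_0$, which is a probability measure. Let $\pi$ be the law of $(e^z,e^{\lambda z})$ under $G$, and $\pi'$ the law of $(e^z,e^{\lambda'z})$ under $G'$. Then
$$\Big|\int F\,d(\pi-\pi')\Big|\le2\epsilon\|F\|\qquad\text{for all }F\in\mathcal A.\tag{A.1}$$

Give each worker a pair $(t_i,w_i)$. Let solo projects have $e^{a}=t_i$ and team projects have $e^a=w_iw_j$. The two models correspond to drawing all pairs from $\pi$ or all from $\pi'$.

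Record a missing project as $\varnothing$, and extend (2.2) by
$$\mathcal L(\varnothing,t)=2\Big\{1-\int_0^\infty\mathcal L(y,t)f_b(y)\,dy\Big\}.$$
Uniformly in $y\in[0,\infty)\cup\{\varnothing\}$, the function $\mathcal L(y,\cdot)$ is holomorphic and bounded on $\{\operatorname{Re}t>-1/2,\ |t|<2T^2\}$. It is also bounded away from zero on compact subsets of $(0,\infty)$.

Color the workers with $\Delta+1$ colors so that co-workers have different colors. Switch from $\pi$ to $\pi'$ one color at a time. During a switch, condition on the pairs of all workers of other colors. The projects of the switching workers then form independent blocks, one per worker. The remaining projects are independent of these blocks and are unaffected.

The likelihood of worker $i$'s block is a product of at most $\Delta$ factors of the form $\mathcal L(y,t_i)$ or $\mathcal L(y,w_iw_j)$. As a function of $(t_i,w_i)$, it belongs to $\mathcal A$, has norm at most $e^{C\Delta}$, and is at least $e^{-C\Delta}$ on the supports of $\pi$ and $\pi'$. By (A.1), the two laws of the block have $\chi^2$ divergence at most $e^{C\Delta}\epsilon^2$.

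Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over blocks. By Pinsker's inequality, one switch costs at most $e^{C\Delta}\sqrt n\,\epsilon$ in total variation. Averaging over the conditioning and summing over colors gives a bound of the same form. It is at most $1/4$ when the constant in the lemma is large enough. $\Box$

**Proof of Lemma 2:** Normalize $\|F\|=1$. Put $\eta=\int|F_\lambda|\,dG_0$ and $g(z)=\partial_2F(e^z,e^{\lambda z})$. Let $\rho=1/(32T)$, and choose $z_0<0$ with $\max(e^{z_0},e^{\underline\lambda z_0})\le\rho$.

Let $\Omega$ be the union of the half-plane $\operatorname{Re}z<z_0$ and a thin neighborhood of the smallest real segment containing $z_0$ and $I$. On $\Omega$, the point $(e^z,e^{\lambda z})$ stays in a fixed compact subset of $\mathcal O^2$. Hence $|F_\lambda|\le1$ and $|g|\le C$ there.

*Smallness at the rotated points.* The map $\phi(z)=(z-z_0+1)/(z-z_0-1)$ sends the half-plane onto the unit disc. By (F3) and (F1), $|F_\lambda|\le C\eta^c$ where $|\phi|\le1/2$. Let $x\in J=[z_0-2,z_0-1]$ and $0\le k\le K$. At $z=x+2\pi\mathrm ik$,
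$$1-|\phi(z)|^2=\frac{4(z_0-x)}{|z-z_0-1|^2}\ge\frac c{K^2}.$$
Hadamard's three-circles theorem gives
$$|F_\lambda(x+2\pi\mathrm ik)|\le C\eta^{c/K^2}.\tag{A.2}$$

*Interpolation.* Put $\psi(w)=F(e^x,w)$, $r=e^{\lambda x}\in[c,\rho]$ and $w_k=re^{2\pi\mathrm ik\lambda}$. Then $\psi(w_k)=F_\lambda(x+2\pi\mathrm ik)$, and
$$4r\langle(k-l)\lambda\rangle\le|w_k-w_l|\le2\pi r\langle(k-l)\lambda\rangle .$$
Let $P$ interpolate $\psi$ at $w_0,\dots,w_K$. Each Lagrange denominator has modulus at least $(4r)^Ke^{-2D_K}$. The derivative of each numerator at $w_0$ has modulus at most $K(2r)^{K-1}$. Thus (A.2) gives
$$|P'(w_0)|\le Ce^{2D_K}\eta^{c/K^2}.$$
Applying (F2) on the circle $|u|=8\rho$, and using $2\pi<7$,
$$|\psi'(w_0)-P'(w_0)|\le(2\pi\rho)^Ke^{-D_K}\frac{8\rho}{(7\rho)^{K+2}}\le Ce^{-D_K}.$$

Note that $\psi'(w_0)=g(x)$. If $\eta\le e^{-C_0K^2D_K}$ with $C_0$ large, we obtain $\sup_J|g|\le Ce^{-D_K}$. Then (F1) gives $\sup_I|g|\le Ce^{-cD_K}$. If instead $\eta>e^{-C_0K^2D_K}$, then $\sup_I|g|\le C\le Ce^{C_0K^2D_K}\eta$. Since $D_K\ge\log2$, the lemma follows in both cases. $\Box$

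**Proof of Proposition 1:** Taylor's theorem gives, for $z\in I$,
$$|F_{\lambda'}(z)-F_\lambda(z)|\le C|\delta|\,|\partial_2F(e^z,e^{\lambda z})|+C\delta^2\|F\|.$$
For $K=0$, this yields (2.3) with $\epsilon=C|\delta|$, and Lemma 1 applies.

For $K\ge1$, let $c_0\le1\le C_0$ be the constants in the exponents of Lemma 2. In the proposition, take $c\le\min\{c_0,1/(2C_0+2)\}$. Its hypotheses then imply $|\delta|\le e^{-C\Delta}e^{-C_0K^2D_K}$. In particular $\delta^2\le|\delta|e^{-c_0D_K}$. For large $C$, Lemma 2 now gives (2.3) with
$$\epsilon=C_1|\delta|e^{-c_0D_K}\le C_1e^{-C\Delta}n^{-1/2},$$
where $C_1$ does not depend on $C$. Enlarge $C$ and apply Lemma 1. $\Box$

**Proof of Lemma 3:** Replace $\Psi$ by $\Psi(K\lambda+\cdot)$, which obeys the same growth bound. For every $x\ge0$, the interval $[x,x+1)$ now contains points $x_0,\dots,x_K$ with $|\Psi(x_k)|\le\eta$ and $|x_k-x_l|\ge\langle(k-l)\lambda\rangle$. We must bound $\Psi$ on $[L,\infty)$.

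Using the principal square root, define
$$v(z)=\frac K{18\sqrt L}\int_0^L\operatorname{Re}\sqrt{u-z}\,du .$$
This function is continuous and nonnegative, harmonic off $[0,\infty)$, and zero on $[L,\infty)$. It is Lipschitz with constant $K/9$, because $\int_0^L\frac12|u-z|^{-1/2}du\le\sqrt{2L}$.

Put $\rho=K^2L/(36R)^2$. If $\rho\le9$, the claim follows from $|\Psi(x)|\le1$, so assume $\rho>9$. On the line $\operatorname{Re}z=-\rho$ we have $v\ge K\sqrt{L\rho}/18=2R\rho$, and hence $|\Psi|e^{-v}\le e^{-R\rho}$. Let
$$N=\sup_{x\ge0}|\Psi(x)|e^{-v(x)},\qquad N'=\max(N,e^{-R\rho}).$$
The function $\log|\Psi|-v$ is subharmonic and bounded above on $\{\operatorname{Re}z>-\rho\}\setminus[0,\infty)$. The Phragmén–Lindelöf principle gives $|\Psi|\le N'e^v$ throughout the half-plane.

Fix $x\ge0$ and interpolate $\Psi$ at $x_0,\dots,x_K$. At $x$, the interpolant has modulus at most $(K+1)e^{2D_K}\eta$. By (F2) on the circle of radius $9$ about $x$, the remainder is at most
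$$8^{-K-1}N'e^{v(x)+K}\le\tfrac12N'e^{v(x)}.$$
Therefore $N\le(K+1)e^{2D_K}\eta+N'/2$, which implies
$$N'\le\max\{2(K+1)e^{2D_K}\eta,\ e^{-R\rho}\}.$$
Since $v=0$ on $[L,\infty)$, this proves the lemma. $\Box$

**Proof of Proposition 2:** We may assume that $\epsilon$ is below a small constant, since the claims are otherwise immediate.

*Step 1: Reduction to a common scale.* We have
$$\bar F(u)=e^{-bu}\beta(e^{-u}),\qquad\beta(z)=c_b\int_0^1v^{b-1}(1+zv)^{-2b}dv .$$
Integrating $S_{\lambda,\sigma,G}$ over $(y_2,y_3)\in[0,1]^2$ therefore gives $x^bV(x)$, where $x=e^{-y_1/\sigma}$. Here $V$ is holomorphic and bounded by $C$ on $|x-\frac12|<\frac12+c$, and $V(0)\ge c$. Its Taylor polynomial at $1/2$, of some degree $d\le C\log(1/\epsilon)$, approximates it within $\epsilon$ on $[0,1]$. The same holds for the primed parameters.

Suppose $\sigma>\sigma'$; the reverse case is symmetric. We obtain a linear combination of $e^{-(b+j)y/\sigma}$ and $e^{-(b+j)y/\sigma'}$, for $0\le j\le d$, whose $L^2(0,\infty)$ norm is at most $C\epsilon$. Its coefficient on $e^{-by/\sigma}$ is at least $c$.

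For distinct positive exponents, the $L^2(0,\infty)$ distance from $e^{-\mu y}$ to the span of the $e^{-\mu_jy}$ is
$$(2\mu)^{-1/2}\prod_j\frac{|\mu_j-\mu|}{\mu_j+\mu}$$
(Borwein and Erdélyi, 1995, Section 4.2). Take $\mu=b/\sigma$. Counting a repeated exponent twice only lowers the product, so
$$C\epsilon\ge\frac{\sigma-\sigma'}{\sigma+\sigma'}\prod_{j=1}^d\Big(\frac j{j+2b}\Big)^2\ge c(\sigma-\sigma')(d+1)^{-4b}.$$
Thus $|\sigma-\sigma'|\le C\bar\epsilon$. Since $|\partial_\sigma S(y)|\le Ce^{-c(y_1+y_2+y_3)}$, it follows that
$$\|S_{\lambda,\sigma,G}-S_{\lambda',\sigma,G'}\|_2\le C\bar\epsilon .$$
Change units so that $\sigma=1$. The sum $s=a_1+a_2$ remains bounded, bounded away from zero, and of one sign.

*Step 2: Moments determined by $S$.* Define $\zeta(a)\in(0,1)$ by $e^a=4\zeta/(1-\zeta)^2$. For an observed project with mean $a$, the variable $e^{-Y}$ has density
$$\frac{W(a)\,x^{b-1}}{\{1-2\zeta(1-2x)+\zeta^2\}^{2b}}=W(a)\,x^{b-1}\sum_{j\ge0}P_j(1-2x)\,\zeta^j,\qquad0<x\le1 .$$
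Here $W$ is positive and continuous, and the $P_j$ are the Gegenbauer polynomials of index $2b$.

The polynomials $P_j(1-2x)$ are orthogonal on $[0,1]$ for the weight $\{x(1-x)\}^{2b-1/2}$. Their squared norms $N_j$ are proportional to $P_j(1)/(j+2b)$, and $|P_j|\le P_j(1)$ on $[-1,1]$ (Szegő, 1975, Sections 4.7 and 7.33). Hence
$$e_j(y)=N_j^{-1}x^{b+1/2}(1-x)^{2b-1/2}P_j(1-2x),\qquad x=e^{-y},$$
satisfies $\mathbb E\,e_j(Y)=W(a)\zeta(a)^j$.

We have $e_j(0)=0$, and Markov's polynomial inequality gives $|e_j'(y)|\le C(j+1)^3e^{-y}$. For a triplet with survival function $S$,
$$\mathbb E\prod_re_{j_r}(Y_r)=\int\prod_re'_{j_r}(y_r)\,S(y)\,dy .$$
For a power series, put $\|\sum_j u_j\zeta^j\|_*=\sum_j(j+1)^3|u_j|$. This norm is submultiplicative. By Cauchy–Schwarz, for any series $F_1,F_2,F_3$,
$$\Big|\int\prod_rW(a_r)F_r(\zeta(a_r))\,dG-\int\prod_rW(a_r)F_r(\zeta(a_r))\,dG'\Big|\le C\bar\epsilon\prod_r\|F_r\|_*,\tag{A.3}$$
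where $a_3=\lambda s$ in the first integral and $a_3=\lambda's$ in the second. Write $\zeta_r=\zeta(a_r)$.

*Step 3: Proof of (i).* Let $Q_d$ be the Taylor polynomial of degree $d$ of $\log\{4\zeta/(1-\zeta)^2\}$ at $1/2$. Then $\|Q_d\|_*\le e^{Cd}$, and $|Q_d(\zeta(a))-a|\le Ce^{-cd}$ on the relevant compact range.

Apply (A.3) to each term of $Q_d(\zeta_3)-\lambda Q_d(\zeta_1)-\lambda Q_d(\zeta_2)$. Up to $Ce^{-cd}$, this expression equals zero in the first integral and $\delta s$ in the second. So $|\delta|\le Ce^{-cd}+e^{Cd}\bar\epsilon$. Taking $d$ to be a small multiple of $\log(1/\epsilon)$ proves (i).

*Step 4: Proof of (iii).* For $j\ge0$ and $0\le k\le K+1$, take
$$F_1=F_2=(\zeta/8)^j\,32^{-k\lambda}(1-\zeta)^{2k\lambda+4},\qquad F_3=(4\zeta)^k(1-\zeta)^{2(K+1-k)}.$$
We have $\|(\zeta/8)^j\|_*\le1$ and $\|1-\zeta\|_*=9$. Also $\|(1-\zeta)^u\|_*\le C$ for $u\in[4,5]$, because its $j$th coefficient is $O(j^{-5})$. Thus all three norms are at most $e^{CK}$.

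Put $\xi=\zeta_1\zeta_2/64\in[c,1]$. The definition of $\zeta$ gives
$$\prod_rF_r(\zeta_r)=\xi^{j+k\lambda}\,e^{k(a_3-\lambda s)}\,(1-\zeta_1)^4(1-\zeta_2)^4(1-\zeta_3)^{2K+2}.$$
Absorb the last three factors and $\prod_rW(a_r)$ into $G$ and $G'$. This produces positive measures $\nu,\nu'$ that do not depend on $(j,k)$ and have masses in $[e^{-CK},C]$. By (A.3),
$$\Big|\int\xi^{j+k\lambda}d\nu-\int\xi^{j+k\lambda}e^{k\delta s}d\nu'\Big|\le e^{CK}\bar\epsilon .\tag{A.4}$$

If $\lambda=p/q$, take $K=q$ and compare $(j,k)=(p,0)$ with $(0,q)$. This gives $|\int\xi^p(e^{q\delta s}-1)\,d\nu'|\le e^{Cq}\bar\epsilon$. The integrand has one sign and modulus at least $e^{-Cq}|\delta|$, which proves (iii).

*Step 5: Proof of (ii).* Assume $D_K<\infty$. Define the entire functions
$$M(z)=\int\xi^z\,d(\nu-\nu'),\qquad H(z)=\int\xi^zs\,d\nu'.$$
Expanding the exponential in (A.4) gives, for $j\ge0$ and $0\le k\le K+1$,
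$$|M(j+k\lambda)-k\delta H(j+k\lambda)|\le\eta:=e^{CK}(\bar\epsilon+\delta^2).$$
Consequently, both of
$$
\begin{aligned}
\Psi_1(z)&=M(z+1)H(z)-M(z)H(z+1),\\
\Psi_2(z)&=M(z+\lambda)H(z)-M(z)H(z+\lambda)-\delta H(z)H(z+\lambda)
\end{aligned}
$$
have modulus at most $C\eta$ at the points $j+k\lambda$ with $j\ge0$ and $0\le k\le K$. After division by a constant, they satisfy the growth bound of Lemma 3 with a constant $R$.

Let $x_0=K\lambda+L$. On $[x_0,x_0+1+\lambda]$ we have $|H|\ge e^{-C(K+L)}$. Put $\phi=M/H$ and
$$E=e^{C(K+L)}\{e^{2D_K}(\bar\epsilon+\delta^2)+e^{-cK^2L}\}.$$
Lemma 3 gives
$$|\phi(x+1)-\phi(x)|\le E\ \text{ on }[x_0,x_0+\lambda],\qquad|\phi(x+\lambda)-\phi(x)-\delta|\le E\ \text{ on }[x_0,x_0+1].$$
Every continuous function $\phi$ satisfies
$$\int_{x_0}^{x_0+\lambda}\{\phi(x+1)-\phi(x)\}\,dx=\int_{x_0}^{x_0+1}\{\phi(x+\lambda)-\phi(x)\}\,dx .$$
Hence $|\delta|\le(1+\lambda)E$.

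Choose $L$ so that $e^{-cK^2L}=\epsilon$. We have $K\le D_K/\log2$. Also $K+K^{-2}\log(1/\epsilon)\ge\log^{1/3}(1/\epsilon)$, which absorbs the logarithmic factor in $\bar\epsilon$. Thus
$$|\delta|\le A(\epsilon+\delta^2),\qquad A=\exp\{CD_K+CK^{-2}\log(1/\epsilon)\}\ge2 .$$
If $A|\delta|\le1/2$, then $|\delta|\le2A\epsilon$. Otherwise, part (i) gives $C\epsilon^c>1/(2A)$, so $A^{C'}\epsilon\ge\bar\lambda\ge|\delta|$ for a constant $C'$. Both cases give (ii). $\Box$

**Proof of Theorem 1:** *Lower bound.* If $\lambda,\lambda'\in\Lambda$ are confounded, the two average risks of any estimator sum to at least $\frac34|\delta|$. Hence $\mathcal R_n(\Lambda)\ge\frac38|\delta|$.

Let $c_1<1$ and $C_1$ be the constants of Proposition 1, and let $p/q\in\Lambda$. The function $D_q$ is continuous on a punctured neighborhood of $p/q$ and tends to infinity at that point. For large $n$, we can therefore choose $\lambda\in\Lambda$ with $q^2D_q(\lambda)=c_1\log n$.

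If $\Delta\le c_1^2\log n/(2C_1q^2)$, Proposition 1 applies with $K=q$ and $|\delta|=n^{-1/2+c_1^2/(2q^2)}$. For large $n$, one of the two points at this distance from $\lambda$ belongs to $\Lambda$.

*Upper bound.* There are at least $n/2$ latent team projects. Greedy selection gives at least $n/(4\Delta)$ of them with no worker in common, and hence that many disjoint latent triplets. These are observed independently, each with probability at least $c$. So $|B|\ge cn/\Delta$ except with probability $e^{-cn/\Delta}$.

Condition on which projects are observed. The triplets in $B$ are then independent, and $\hat S$ has mean $S=S_{\lambda,\sigma,G_B}$, where $G_B$ is the empirical distribution of their type pairs. Therefore
$$\mathbb E\|\hat S-S\|_2^2\le|B|^{-1}\int S\,dy\le C/|B|.\tag{A.5}$$
The distance $\epsilon=\|S_{\hat\lambda,\hat\sigma,\hat G}-S\|_2$ is bounded by a constant and by $2\|\hat S-S\|_2$. Unconditionally, $\mathbb E\epsilon^2\le C\Delta/n$.

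Proposition 2(i) and Jensen's inequality give risk at most $n^{-c}$ for large $n$. This also covers bounded $q$ once $C$ is large enough. For larger $q$, the function $D_{q-1}$ is finite and continuous on $\Lambda$, and hence bounded there. Proposition 2(ii) with $K=q-1$ gives $|\hat\lambda-\lambda|\le C_\Lambda\epsilon^{1-C/q^2}$. Apply Jensen's inequality again, and enlarge $C$ to absorb $C_\Lambda$ and $\Delta\le\log n$ for large $n$. $\Box$

**Proof of Proposition 3:** Work in units of $\underline\sigma$. Fix an integer $K>\max(1,1/\gamma)$ and a rational $p/q$ in the interior of $\Lambda$. Since types are negative, $T=1$. The number $z_0$ in the proof of Lemma 2 therefore does not depend on $A$.

Take $A>2|z_0|$, and consider the harmonic measure of $I$ in the half-plane $\operatorname{Re}z<-A/2$. After division by $A$, this configuration is fixed. For large $A$, continuity thus makes the harmonic measure at least $1-1/(2K)$ within distance $2\pi qK$ of $I$. Fix such an $A$, and allow constants to depend on $A,K,q$ and $\Delta$.

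Let $\lambda=p/q+\theta$ with $\theta>0$ small. Take $\|F\|=1$ and put $\eta=\int|F_\lambda|\,dG_0$. By (F1), and (F3) with $r=2K-1$,
$$|F_\lambda(x+2\pi\mathrm iqk)|\le C\eta^{1-1/K}\le C(\eta/\theta+\theta^{K-1}),\qquad x\in I,\quad0\le k<K .$$
The second inequality follows by considering $\eta\ge\theta^K$ and $\eta<\theta^K$ separately.

The function $\psi(u)=F(e^x,e^{\lambda x+u})$ is holomorphic and bounded by one on $|u|\le1$. Moreover, $\psi(2\pi\mathrm iqk\theta)=F_\lambda(x+2\pi\mathrm iqk)$. Interpolating at these $K$ points and using (F2),
$$\sup_{|u|\le\theta}|\psi(u)|\le C(\eta/\theta+\theta^{K-1}).$$
For $\delta=c\theta^2$ with $c$ small, Schwarz's lemma gives
$$|F_{\lambda'}(x)-F_\lambda(x)|=|\psi(\delta x)-\psi(0)|\le C\frac\delta\theta\Big(\frac\eta\theta+\theta^{K-1}\Big)\le\frac\eta4+\theta^K .$$
This implies (2.3) with $\epsilon=\theta^K$. Take $\theta^K$ to be a small multiple of $n^{-1/2}$. By Lemma 1, two points of $\Lambda$ at distance $cn^{-1/K}$ are confounded. Since $1/K<\gamma$, the result follows. $\Box$

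**Proof of Theorem 2:** Part (i) is the lower bound of Theorem 1 with $b=1$, $\sigma=1$ and $\Delta=m+\Delta_0$.

For (ii), the choice of $h$ ensures that a project with $Y_\ell^*<0$ would contribute zero to either sum. Both sums may therefore be taken over all latent projects.

Let $J(v)=\mathbb E\,\varphi(v-\sigma U_\ell)$, which is an even function. For $0\le v\le3(1+\bar\lambda)\bar\alpha-h$, condition (2.5) gives
$$J'(v)=\int_0^h|\varphi'(u)|\{f(v+u)-f(v-u)\}\,du\le-2\kappa v.\tag{A.6}$$
Thus $J''(0)\le-2\kappa$. Since $|J'''|\le\sup|\varphi'''|$, there is a constant $\rho_0>0$ such that $J''\le-\kappa$ on $[-\rho_0,\rho_0]$. Put $\rho=\min\{\underline\alpha/2,\ \rho_0/(4\bar\lambda)\}$.

*First step.* Define $\tilde\alpha_i$ like $\check\alpha_i$, but maximize only over $|x-\alpha_i|\le\rho$. Reversing the signs of worker $i$'s solo shocks reverses the sign of $\tilde\alpha_i-\alpha_i$. These errors are therefore symmetric. They are also independent of each other and of the team shocks.

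By (A.6), $J(0)-J(x-\alpha_i)\ge\kappa\rho^2$ at every point of the search interval outside this window. Since $\varphi$ is bounded and Lipschitz, Hoeffding's inequality on a fixed finite grid gives
$$\sup_x\Big|m^{-1}\sum_\ell\varphi(x-Y^*_\ell)-J(x-\alpha_i)\Big|<\kappa\rho^2/2$$
except with probability $Ce^{-cm}$. On this event $\check\alpha_i=\tilde\alpha_i$. If $m\ge C\log n$, the equality holds for all workers except with probability $1/n$.

*Second step.* Put
$$Z(l)=n^{-1}\sum_\ell\varphi'\big(l(\tilde\alpha_i+\tilde\alpha_j)-Y_\ell^*\big).$$
A summand has mean $\mathbb E\,J'(v+X)$, where $v=(l-\lambda)(\alpha_i+\alpha_j)$ and $X$ is symmetric with $|X|\le2\bar\lambda\rho\le\rho_0/2$. This mean is odd in $v$.

For $0\le v\le\rho_0/2$, the mean equals $\mathbb E\{J'(v+X)-J'(X)\}\le-\kappa v$. For larger $v$ we have $v+X\ge0$, and (A.6) bounds the mean by $-2\kappa v$. There are at least $n/2$ summands, so
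$$\mathbb EZ(\lambda)=0,\qquad|\mathbb EZ(l)|\ge c|l-\lambda| .$$

The summands and their derivatives in $l$ are bounded, and each is correlated with at most $2\Delta_0$ others. Hence $Z(l)$ and $Z'(l)$ have variance at most $C/n$. Integrating the derivative over $\Lambda$ gives $\mathbb E\sup_l|Z(l)-\mathbb EZ(l)|\le Cn^{-1/2}$.

When all first-step estimates agree, $|Z(\check\lambda)|\le|Z(\lambda)|$, and therefore $c|\check\lambda-\lambda|\le2\sup_l|Z(l)-\mathbb EZ(l)|$. The remaining event contributes at most $\bar\lambda/n$ to the risk. $\Box$

**Proof of Theorem 3:** Suppose first that $\lambda$ is Diophantine. Any two integers $k$ with $\langle k\lambda\rangle<u$, including $k=0$, differ by at least $(\gamma/2u)^{1/\tau}$. Therefore
$$K\log2\le D_K=\int_0^1\#\{1\le k\le K:\langle k\lambda\rangle<u\}\,\frac{du}u\le K\tau(2/\gamma)^{1/\tau}.\tag{A.7}$$

*Lower bounds.* For confounded values, the two average error probabilities of any test sum to at least $3/4$. So $r_n(\lambda)$ is at least their distance. Apply Proposition 1 as follows. For (i), take $K=0$. For (ii), take an arbitrarily large fixed $K$. For (iii), take $K$ to be a small multiple of $(\log n)^{1/3}$ and use (A.7).

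*Upper bounds.* Reject $\lambda$ when
$$\inf_{\sigma,G}\|\hat S-S_{\lambda,\sigma,G}\|_2>C_1|B|^{-1/2}.$$
By (A.5), for large $C_1$ and $n$, there is an event of probability at least $3/4$ on which $|B|\ge cn$ and $\hat S$ is within $C_1|B|^{-1/2}$ of its conditional mean. On that event the test accepts a true null. If it accepts under $\lambda'$, Proposition 2 applies with $\epsilon=Cn^{-1/2}$.

Proposition 2(iii) now gives the upper bound in (i). Proposition 2(ii), with $K=\lceil(\log n)^{1/3}\rceil$ and (A.7), gives the upper bound in (iii). $\Box$
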